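# Sample size thresholds and stable limits in importance sampling for the largest eigenvalue of β-Jacobi ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Wang estimate the upper tail of the largest eigenvalue of the β-Jacobi ensemble by sampling $n-1$ eigenvalues and placing the last one by an exponential law. We determine how many samples this estimator needs. We assume their growth conditions and an exponential rate asymptotic to $\theta\in(0,2)$ times the natural one. The rescaled threshold stays bounded and away from the hard wall. It lies at a positive distance from the limiting spectrum or, if $\beta$ is bounded below, anywhere beyond the Tracy–Widom window.

The answer depends on one explicit number $L_n$. The estimator is strongly efficient exactly when $L_n$ is bounded. If $L_n\to\infty$, its relative variance is $e^{(2+o(1))L_n}$, but it becomes consistent at $e^{(1+o(1))L_n}$ samples, and no other rule for placing the last eigenvalue lowers this exponent. With $e^{\alpha^2L_n}$ samples, its error is asymptotically $\alpha$-stable for $1<\alpha<2$ and Gaussian for $\alpha>2$.

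**AMS Classification Subjects 2020:** 60B20, 65C05, 60F05, 60F10

## 1. Introduction

An importance sampling estimator of a small probability is usually judged by its variance on a logarithmic scale. A user also needs to know how many samples to draw and whether the usual error bars can be trusted. When the weights are very uneven, the variance settles neither question. We answer both for the estimator of Ma and Wang [17].

### 1.1. Basic importance sampling

Consider an event of probability $P_n\to0$ under a law $Q$, and a proposal law $R$. The estimator $F_n$ is $\mathrm dQ/\mathrm dR$ times the indicator of the event. From $N$ independent copies under $R$ one computes
$$
\widehat F_N=\frac1N\sum_{i=1}^NF^{(i)},\qquad \widehat S_N^{\,2}=\frac1N\sum_{i=1}^N\big(F^{(i)}-\widehat F_N\big)^2 .
$$
Let $R^*$ be $Q$ conditioned on the event, and put
$$
Z_n=F_n/P_n=\mathrm dR^*/\mathrm dR .
$$
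The estimator is *strongly efficient* if $\limsup\mathbb E^RZ_n^2<\infty$. It is *asymptotically efficient* if $\log\mathbb E^RZ_n^2=o(|\log P_n|)$.

### 1.2. Motivations

Let $p_1,p_2\ge n$ and $\beta>0$, all of which may depend on $n$, and put $r_i=\beta(p_i-n+1)/2$. The β-Jacobi ensemble $\mathcal J_n(p_1,p_2)$ has density on $[0,1]^n$ proportional to
$$
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{r_1-1}(1-\lambda_i)^{r_2-1}.
$$
As in [17], we use the variables $X_i=((p_1+p_2)\lambda_i-p_1)/\sqrt{np_1}$ and assume
$$
\mathbf A:\qquad \sigma_n:=\frac{p_1}{p_2}\to\sigma\in[0,\infty),\qquad \frac n{p_1}\to\gamma\in\Big[0,1\wedge\frac1\sigma\Big),\qquad \frac{\log n}{\beta n}\to0 .
$$
Put $s_i=\sqrt{np_1}/p_i$, $\ell=1/s_2$ and $u(t)=(1+s_1t)^{r_1-1}(1-s_2t)^{r_2-1}$. Let $\mathbb P_m$ be the law with density proportional to
$$
\prod_{i<j}(t_j-t_i)^\beta\prod_iu(t_i),\qquad -1/s_1<t_1<\dots<t_m<\ell. \tag{1.1}
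$$
The order statistics $X_{(1)}<\dots<X_{(n)}$ have law $Q=\mathbb P_n$. The same change of variables takes $\mathcal J_{n+j}(p_1+j,p_2+j)$ to $\mathbb P_{n+j}$.

With $\kappa=s_1s_2=n/p_2$, define
$$
E_\pm=\frac{s_1-s_2\pm2\sqrt{1+\sigma_n-\kappa}}{1+\sigma_n},\qquad a(z)=(1+s_1z)(1-s_2z),
$$
$$
D(z)=(1+\sigma_n)\sqrt{(z-E_-)(z-E_+)} .
$$
The numbers $E_\pm$ are the spectral edges at finite $n$, and $E_+\to\widetilde u_2<1/(\sqrt\gamma\sigma)$, where $1/0=\infty$. By [17, Theorem 1], for $\widetilde u_2<y<1/(\sqrt\gamma\sigma)$,
$$
\frac1{\beta n}\log\mathbb P(X_{(n)}>y)\to-J(y)<0,\qquad J'(y)=\lim_{n\to\infty}\frac{D(y)}{2a(y)}. \tag{1.2}
$$

The target is $P_n=\mathbb P(X_{(n)}>x)$ for a threshold $x=x_n$. The proposal $R$ of [17] draws the lowest $n-1$ points from $\mathbb P_{n-1}$. It then sets $\mu=x\vee X_{(n-1)}$ and draws the top point from
$$
h(y)=\frac{re^{-r(y-\mu)}}{1-e^{-r(\ell-\mu)}}\,\mathbf 1_{\{\mu<y<\ell\}} . \tag{1.3}
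$$
If $B_n$ is the ratio of the normalizing factors of $\mathbb P_n$ and $\mathbb P_{n-1}$, then
$$
F_n=B_n\,\frac{u(X_{(n)})}{h(X_{(n)})}\prod_{i<n}(X_{(n)}-X_{(i)})^\beta . \tag{1.4}
$$

The construction goes back to Jiang, Leder and Xu [12] for the β-Laguerre ensemble. They obtained strong efficiency when $p_1$ is much larger than $n$. For the β-Jacobi ensemble, Ma and Wang proved asymptotic efficiency under **A** at a fixed threshold [17], and constructed a strongly efficient estimator in an ultra-high dimensional regime [18].

Asymptotic efficiency says only that $e^{o(\beta n)}$ samples suffice. We ask: *how many samples does (1.4) need, and what is the law of its error?*

### 1.3. Moments and efficiency of the estimator

Put
$$
\varepsilon_n=x_n-E_+,\qquad\omega_n=n\varepsilon_n^{3/2},\qquad \rho_n=\beta n\,\frac{D(x_n)}{2a(x_n)} .
$$
We use two further conditions.

**B**: $\limsup x_n<1/(\sqrt\gamma\sigma)$, and at least one of the following holds:

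- (B1) $\liminf x_n>\widetilde u_2$;
- (B2) $\liminf\beta>0$ and $n^{2/3}\varepsilon_n\to+\infty$.

**C**: $r/\rho_n\to\theta\in(0,2)$.

Case (B1) is the setting of [17], and it allows $\beta\to0$ as well as $\beta\to\infty$. In case (B2) the threshold may leave the Tracy–Widom window arbitrarily slowly.

For $y>E_+$ define
$$
V(y)=\log\frac{\big(\sqrt{y-E_-}+\sqrt{y-E_+}\big)^2}{4\sqrt{(y-E_-)(y-E_+)}},\qquad L_n=\beta V(x_n).
$$
Under **A** and **B**, the number $V(x_n)$ is bounded below by a positive constant, and
$$
V(x_n)=\tfrac12\log(1/\varepsilon_n)+O(1)=\tfrac13\log(n/\omega_n)+O(1),\qquad \rho_n\varepsilon_n\asymp\beta\omega_n\to\infty. \tag{1.5}
$$

**Theorem 1.** *Assume **A**, **B** and **C**. Locally uniformly for $k$ in the open interval $\mathcal K=\{k>0:k+(1-k)\theta>0\}$, which contains $(0,2]$,*
$$
\mathbb E^R\big[(F_n/P_n)^k\big]=\frac{\theta^{1-k}}{k+(1-k)\theta}\,\exp\big\{k(k-1)L_n+o(1+\beta)\big\}.
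$$

**Theorem 2.** *Assume **A**, **B** and **C**.*

1. *$F_n$ is strongly efficient if and only if $L_n$ is bounded. Under (B1), this means that $\beta$ is bounded.*
2. *$F_n$ is asymptotically efficient if and only if $\omega_n/\log n\to\infty$. For fixed $\beta$, this means that $P_n$ decays faster than every power of $n$.*

*Remark 1.* For fixed $\beta$ and $x$, the number $2V(x)/\beta$ is the variance given for $\sum_i\log(x-X_i)$ by the classical Gaussian fluctuation formula. See Johansson [13], Dumitriu and Paquette [9], and Borot and Guionnet [4]. Forrester [10] used that formula for the Jacobi density outside the spectrum. Lambert and Paquette [15] studied the characteristic polynomial of the Gaussian β-ensemble close to the edge.

Here we need its exponential moments uniformly in $\beta$ and in the distance to the edge. Recent results on edge tails, such as [1, 20], concern the probability itself rather than the law of the weights.

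### 1.4. The sample size of the estimator

If $L_n$ is bounded, Theorem 2 shows that a bounded number of samples gives any prescribed accuracy. So we now let $L_n\to\infty$.

For $1<\alpha<2$, let $(\xi_i)$ be a Poisson process on $(0,\infty)$ with intensity $\alpha t^{-1-\alpha}\mathrm dt$, and put
$$
S_\alpha=\lim_{t\downarrow0}\Big(\sum_{\xi_i>t}\xi_i-\frac{\alpha\, t^{1-\alpha}}{\alpha-1}\Big),\qquad T_\alpha=\sum_i\xi_i^2 .
$$
The variable $S_\alpha$ is centered, $\alpha$-stable and totally skewed to the right. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume **A**, **B**, **C** and $L_n\to\infty$. Let $N=N_n$ satisfy $\log N/L_n\to\alpha^2$.*

1. *If $0<\alpha<1$, then $L_n^{-1}\log(\widehat F_N/P_n)\to-(1-\alpha)^2$ in probability.*
2. *If $\beta$ is bounded and $(\log N-L_n)/\sqrt{2L_n}\to t\in\mathbb R$, then $\widehat F_N/P_n\to\Phi(t)$ in probability.*
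3. *If $1<\alpha<2$, there are numbers $\delta_n=\exp\{-((\alpha-1)^2+o(1))L_n\}$ such that*
$$
\frac1{\delta_nP_n}\Big(\widehat F_N-P_n,\ \frac{\widehat S_N}{\sqrt N}\Big)\Longrightarrow\big(S_\alpha,\sqrt{T_\alpha}\big).
$$
4. *If $2<\alpha\le\infty$, then $\widehat S_N^{\,2}/\operatorname{Var}^RF_n\to1$ in probability, and $\sqrt N(\widehat F_N-P_n)/\widehat S_N\Rightarrow\mathcal N(0,1)$.*

The first threshold is caused by the lowest $n-1$ points, so changing the law of the top point cannot remove it.

**Theorem 4.** *Assume **A**, **B** and $L_n\to\infty$. Replace (1.3) by any positive probability density on $(\mu,\ell)$, which may depend on all the lowest $n-1$ points. If $\limsup\log N/L_n<1$, then $\widehat F_N/P_n\to0$ in probability.*

*Remark 2.* Chatterjee and Diaconis [8] showed that the sample size in importance sampling is typically governed by relative entropy rather than variance. The first threshold is an instance of their principle, and our truncations follow theirs.

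The sequence of regimes in Theorem 3 is known for the random energy model [6] and for sums of random exponentials [3], where the law of a summand is given. Here that law has to be found. We obtain the tail regularity needed for the stable limit from log-concavity, without a local limit theorem. Log-concavity of ordered β-ensembles was used for other purposes in [2].

Section 2 describes the consequences for simulation. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorems 3 and 4. The lemmas are proved in Section 5.

## 2. Consequences for simulations

Assume **A**, **B** and **C**, and fix $\beta$. By Theorem 1, the coefficient of variation of one sample satisfies
$$
1+\mathrm{C.O.V.}^2\sim\frac{e^{2\beta V(x_n)}}{\theta(2-\theta)} .
$$
So the best rate is $\theta=1$. The function $V$ is decreasing, which agrees with the numerical observation in [17] that the estimator improves as $x$ grows.

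For $\gamma\sigma>0$, the display for $J'$ in [17, Section 2] has the factor $\gamma\sigma$, whereas differentiating the rate function gives $(1+\sigma)/2$. A rate computed from that display has $\theta=2\gamma\sigma/(1+\sigma)$, so it is also covered.

If $\varepsilon_n=n^{-\tau}$ with $0<\tau<2/3$, then $e^{L_n}\asymp n^{\beta\tau/2}$. With $N=n^{v+o(1)}$ samples, Theorem 3 gives the following.

| Range of $v$ | Behaviour of $\widehat F_N/P_n$ |
|---|---|
| $0<v<\beta\tau/2$ | tends to $0$ |
| $\beta\tau/2<v<2\beta\tau$ | tends to $1$, with stable errors of index $\sqrt{2v/(\beta\tau)}$ |
| $v>2\beta\tau$ | tends to $1$, with Gaussian errors |

In the middle range the studentized error tends to $S_\alpha/\sqrt{T_\alpha}$, which is one of the non-Gaussian laws of Logan, Mallows, Rice and Shepp [16]. The reported quantity $\widehat S_N^{\,2}/\widehat F_N^2$ is then $\exp\{(2-(2-\alpha)^2+o(1))L_n\}$ in probability, far below the true relative variance.

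Finally, suppose $P_n=n^{-s+o(1)}$ with $s>0$. Lemma 7 gives $\omega_n\asymp\log n$, so $e^{L_n}=n^{\beta/3+o(1)}$. Crude Monte Carlo therefore has the smaller variance when $s<2\beta/3$, and needs fewer samples when $s<\beta/3$.

## 3. Proofs of Theorems 1 and 2

From now on $n$ is large, and $c,C$ are positive constants independent of $n$. Under **A** we have $r_1,r_2\to\infty$, so $u$ and the densities (1.1) are log-concave. We write $X_{\max}$ for the largest point of a configuration.

For $k\ge0$ and $E_+<w\le y$, put
$$
M_k(y,w)=\mathbb E_{n-1}\Big[\prod_i(y-X_i)^{k\beta};\ X_{\max}<w\Big].
$$
Let $\mathbb P^{k,y,w}$ be $\mathbb P_{n-1}$ reweighted by this integrand and normalized. We omit $w$ when $w=y$. The points $y$ and $w$ may exceed $\ell$.

Under $R^*$, the top point has density
$$
\pi(y)=B_nu(y)M_1(y)/P_n,\qquad x\le y<\ell .
$$
Given that it equals $y$, the other points have law $\mathbb P^{1,y}$. We will also use
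$$
-V'(y)=\frac{D'(y)-1-\sigma_n}{D(y)}=\frac12\Big(\frac1{\sqrt{y-E_+}}-\frac1{\sqrt{y-E_-}}\Big)^2\le\frac1{2(y-E_+)} . \tag{3.1}
$$

### 3.1. Proof of Theorem 1

To get local uniformity, we let $k$ depend on $n$ and converge to some $k_0\in\mathcal K$. By (1.4),
$$
\mathbb E^RZ_n^k=\int_x^\ell\pi(y)^k\,\frac{M_k(y)}{M_1(y)^k}\,\mathbb E^{k,y}\big[h(y)^{1-k}\big]\,\mathrm dy .
$$
Substitute $y=x+t/\rho_n$, and put $T=\rho_n(\ell-x)\to\infty$ and $\theta_n=r/\rho_n$. Lemma 6 gives $\mathbb E^RZ_n^k=e^{k(k-1)L_n+o(1+\beta)}I_n$, where
$$
I_n=\int_0^T\Big(\frac{\pi(y)}{\rho_n}\Big)^k\,e^{k(k-1)\beta(V(y)-V(x))}\;\mathbb E^{k,y}\Big[\Big(\frac{h(y)}{\rho_n}\Big)^{1-k}\Big]\mathrm dt .
$$

By Lemma 7, the first factor tends to $e^{-k_0t}$. For each $\delta>0$ it is eventually at most $Ce^{-k(1-\delta)t}$ for all $t$.

By (3.1) and (1.5), $0\le\beta(V(x)-V(y))\le Ct/\omega_n$. So the second factor is $e^{O(t/\omega_n)}$.

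For the third factor, write
$$
\frac{h(y)}{\rho_n}=\theta_ne^{-\theta_nt}\chi,\qquad \chi=\frac{e^{r(\mu-x)}}{1-e^{-r(\ell-\mu)}}\ge1 .
$$
For fixed $t$, the variable $\chi$ is bounded because $\mu\le y$. It equals $1+o(1)$ on $\{X_{\max}\le x\}$, and this event has $\mathbb P^{k,y}$-probability tending to one by Lemmas 1 and 7. Hence the third factor tends to $(\theta e^{-\theta t})^{1-k_0}$.

It remains to dominate the integrand. If $k\ge1$, the third factor is at most $(\theta_ne^{-\theta_nt})^{1-k}$. If $k<1$, the inequality $s/(1-e^{-s})\le1+s$ gives $h(y)\le r+1/(\ell-y)$, so the third factor is at most $\theta_n^{1-k}+(T-t)^{k-1}$.

In both cases, taking $\delta$ small, the integrand is at most $Ce^{-ct}$ on $(0,T-1)$, and $(T-1,T)$ contributes $O(e^{-cT})$. Therefore
$$
I_n\to\int_0^\infty e^{-k_0t}(\theta e^{-\theta t})^{1-k_0}\,\mathrm dt=\frac{\theta^{1-k_0}}{k_0+(1-k_0)\theta}.\qquad\square
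$$

### 3.2. Proof of Theorem 2

Theorem 1 gives $\log\mathbb E^RZ_n^2=2L_n+O(1)+o(\beta)$. Since $\beta\le CL_n$, this is bounded exactly when $L_n$ is bounded. Under (B1) we have $L_n\asymp\beta$.

By Lemma 7, $|\log P_n|\asymp\beta\omega_n$. By (1.5),
$$
\frac{\log\mathbb E^RZ_n^2}{\beta\omega_n}=\frac{2V(x_n)}{\omega_n}+o(1)=\frac{2\log n}{3\omega_n}+o(1).
$$
This proves the second assertion. $\square$

## 4. Proofs of Theorems 3 and 4

Write $L=L_n$, $Z=Z_n$ and $Z^{(i)}=F^{(i)}/P_n$. Since $L\to\infty$ and $\beta\le CL$, every error $o(1+\beta)$ is $o(L)$.

### 4.1. Proof of Theorem 3

Expectations in this subsection are under $R$. Theorem 1 gives
$$
L^{-1}\log\mathbb EZ^k\to k(k-1),\qquad k\in\mathcal K. \tag{4.1}
$$
We first deduce that, for $j\in\{0,1\}$ and $k\in\mathcal K$ with $k>j$,
$$
L^{-1}\log\mathbb E\big[Z^j;\ \log Z>(2k-1)L\big]\to j(2k-1)-k^2 . \tag{4.2}
$$

The upper bound follows from $\mathbb E[Z^j;Z>s]\le s^{j-k}\mathbb EZ^k$.

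For the lower bound, let $k'=k+\delta\in\mathcal K$ and tilt $R$ by $Z^{k'}$. By (4.1) and Chernoff's inequality, $L^{-1}\log Z\to2k'-1$ in probability under the tilted law. Hence the event $\{|L^{-1}\log Z-(2k'-1)|<\delta\}$ contributes at least
$$
\exp\big\{\big(k'(k'-1)+(j-k')(2k'-1)-C\delta+o(1)\big)L\big\}
$$
to the expectation in (4.2). Now let $\delta\downarrow0$.

#### 4.1.1. The case $0<\alpha<1$

By subadditivity of $t\mapsto t^\alpha$ and (4.1),
$$
\mathbb E\Big(\sum_iZ^{(i)}\Big)^\alpha\le N\,\mathbb EZ^\alpha=e^{(\alpha(2\alpha-1)+o(1))L}.
$$
So for each $\delta>0$ the sum is at most $e^{(2\alpha-1+\delta)L}$ with probability tending to one.

For $0<k<\alpha$, (4.2) gives $N\,R(\log Z>(2k-1)L)\to\infty$. So some summand exceeds $e^{(2k-1)L}$ with probability tending to one. Divide by $N$, and let $\delta\downarrow0$ and $k\uparrow\alpha$.

#### 4.1.2. The critical window

Let $\beta$ be bounded. Theorem 1 with $k=1+s/\sqrt{2L}$ gives
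$$
\mathbb E^{R^*}\exp\Big\{s\,\frac{\log Z-L}{\sqrt{2L}}\Big\}\to e^{s^2/2},\qquad s\in\mathbb R .
$$
Thus $(\log Z-L)/\sqrt{2L}$ is asymptotically standard normal under $R^*$. With $N_\pm=N\exp(\pm L^{1/4})$, we get
$$
\mathbb E[Z;Z\le N_\pm]=R^*(Z\le N_\pm)\to\Phi(t).
$$

The average of the variables $Z^{(i)}\mathbf 1_{\{Z^{(i)}\le N_-\}}$ has variance at most $N_-/N\to0$, so it tends to $\Phi(t)$ in probability. The summands in $(N_-,N_+]$ contribute $o(1)$ in mean. The probability that some summand exceeds $N_+$ is at most $N/N_+\to0$.

#### 4.1.3. The case $1<\alpha<2$

The law $R^*$ has a log-concave density on a convex set. On this set, (1.4) reads
$$
\log Z=\text{const}+\log u(t_n)+\beta\sum_{i<n}\log(t_n-t_i)+rt_n+\log\big(e^{-r\mu}-e^{-r\ell}\big).
$$
The last term is a concave decreasing function of the convex function $\mu=x\vee t_{n-1}$. So $\log Z$ is concave. By Prékopa's theorem, the function
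$$
\psi_n(v)=\log R^*(\log Z>v)=\log\mathbb E[Z;Z>e^v]
$$
is concave in $v$. By (4.2),
$$
\psi_n(vL)/L\to-(v-1)^2/4,\qquad 1<v\le3 . \tag{4.3}
$$

In particular, $\psi_n(v)-v$ is continuous and strictly decreasing for $v<3L$. By (4.3) we can choose $\zeta_n$ such that
$$
\frac N{\zeta_n}\,\mathbb E[Z;Z>\zeta_n]=\frac\alpha{\alpha-1},\qquad \log\zeta_n=(2\alpha-1+o(1))L .
$$
When concave functions converge to a smooth limit, their one-sided derivatives converge locally uniformly. So the one-sided derivatives of $\psi_n$ tend to $1-\alpha$, uniformly within any bounded distance of $\log\zeta_n$.

Let $\nu_n$ be $N$ times the law of $Z/\zeta_n$. For every $s>0$ we obtain
$$
\int_{(s,\infty)}t\,\nu_n(\mathrm dt)=\frac\alpha{\alpha-1}\,e^{\psi_n(\log(s\zeta_n))-\psi_n(\log\zeta_n)}\to\frac\alpha{\alpha-1}\,s^{1-\alpha}. \tag{4.4}
$$
A supporting line of $\psi_n$ at $\log\zeta_n$ also bounds the left side by $\frac\alpha{\alpha-1}s^{1-\alpha_n}$ for all $s>0$, where $\alpha_n\to\alpha$. Integrating this bound over $s\in(0,t_0)$ gives
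$$
\limsup_{n\to\infty}\int_{(0,t_0]}t^2\,\nu_n(\mathrm dt)\le Ct_0^{2-\alpha}. \tag{4.5}
$$

By (4.4), the restriction of $\nu_n$ to $(t_0,\infty)$ converges weakly to $\alpha t^{-1-\alpha}\mathrm dt$, and its first moment converges too. So the points $Z^{(i)}/\zeta_n$ above $t_0$ converge in law to the points $\xi_i$ above $t_0$, and the mean of their sum converges.

For the remaining points, (4.5) bounds both the variance of their sum and the mean of their sum of squares. Letting $t_0\downarrow0$ gives
$$
\Big(\zeta_n^{-1}\sum_i(Z^{(i)}-1),\ \zeta_n^{-2}\sum_i(Z^{(i)})^2\Big)\Longrightarrow(S_\alpha,T_\alpha).
$$

Put $\delta_n=\zeta_n/N$. This has the stated size, so $\widehat F_N/P_n\to1$ in probability. Also $N/\zeta_n^2=e^{(\alpha^2-4\alpha+2+o(1))L}\to0$. Hence centering the squares at the sample mean does not change the limit.

#### 4.1.4. The case $\alpha>2$

Choose $\alpha'\in(2,\alpha)$ and $k\in\mathcal K$ with $2<k<\alpha'^2/2$. By (4.1),
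$$
\frac{\mathbb E|Z-1|^k}{N^{k/2-1}(\operatorname{Var}Z)^{k/2}}\le\exp\big\{\big((k-2)(k-\alpha'^2/2)+o(1)\big)L\big\}\to0 .
$$
This is Lyapunov's condition. It gives the central limit theorem, and also $\sum_i(Z^{(i)}-1)^2/(N\operatorname{Var}Z)\to1$ in probability. Both assertions follow. $\square$

### 4.2. Proof of Theorem 4

Condition (B2) holds here, since under (B1) the assumption $L\to\infty$ forces $\beta\to\infty$. Choose $\delta\in(0,1)$ with $Ne^{-(1-\delta)L}\to0$. Put
$$
U=\frac{\mathrm d\mathbb P^{1,x}}{\mathrm d\mathbb P_{n-1}},\qquad\mathcal A=\{U>e^{(1-\delta)L}\}.
$$
The event $\mathcal A$ depends only on the lowest $n-1$ points, and $\mathbb P_{n-1}(\mathcal A)\le e^{-(1-\delta)L}$. So with probability tending to one, none of the $N$ samples lies in $\mathcal A$.

On the other hand, Lemma 6 with $k=1-\delta/2$ gives
$$
\mathbb P^{1,x}(\mathcal A^c)\le e^{(1-k)(1-\delta)L}\,\frac{M_k(x)}{M_1(x)^k}=e^{-(\delta^2/4+o(1))L}\to0 .
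$$
Let $w=E_++\varepsilon_n/2$ and $x\le y\le x+\varepsilon_n$. By Lemma 4(b),
$$
\big|\partial_y\mathbb P^{1,y,w}(\mathcal A)\big|=\beta\,\Big|\operatorname{Cov}^{1,y,w}\Big(\mathbf 1_{\mathcal A},\sum_i\frac1{y-X_i}\Big)\Big|\le\frac{C\beta}{\varepsilon_n}.
$$
By Lemma 4(a), removing the wall at $w$ changes probabilities by $O(1/\omega_n)$. Together with (1.5), this gives $\mathbb P^{1,x+t/\rho_n}(\mathcal A^c)\to0$ for each fixed $t$.

Integrating against $\pi$ and using Lemma 7, we get $R^*(\mathcal A^c)\to0$. Whatever density is used for the top point, the samples outside $\mathcal A$ contribute exactly $R^*(\mathcal A^c)$ to the mean of $\widehat F_N/P_n$. Markov's inequality completes the proof. $\square$

## 5. Appendix

Condition **A** is assumed throughout. We use three standard results.

- Marginals of a log-concave function are log-concave (Prékopa [19]).
- If a density satisfies $f(s\vee t)f(s\wedge t)\ge f(s)f(t)$, then bounded increasing functions are nonnegatively correlated under it (the FKG inequality; see [14]).
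- For a density $e^{-\varphi}$ on an open convex set with $\nabla^2\varphi>0$, we have $\operatorname{Var}S\le\mathbb E\langle\nabla S,(\nabla^2\varphi)^{-1}\nabla S\rangle$ (Brascamp and Lieb [7]).

Fix an integer $K\ge1$, and let $0\le k\le K$ and $n-1\le m\le n-1+K$. The Jacobi ensemble corresponding to $\mathbb P_m$ also satisfies **A**, and its own rescaling differs from ours by an affine map tending to the identity. So (1.2) gives, for each fixed $t>\widetilde u_2$,
$$
\mathbb P_m(X_{\max}>t)\le e^{-c\beta n}. \tag{5.1}
$$
We write $\preceq$ for the coordinatewise stochastic order of ordered configurations.

**Lemma 1.** *We have $\mathbb P^{k,y,w}\preceq\mathbb P_{n-1}(\,\cdot\mid X_{\max}<w)\preceq\mathbb P_{n-1}$. The law of the lowest $n-1$ points under $\mathbb P_{n-1+K}(\,\cdot\mid X_{\max}<w)$ is $\preceq\mathbb P^{k,y,w}$.*

*Proof.* Each factor $(t_j-t_i)_+^\beta$ is a log-concave function of a difference. So (1.1) satisfies the FKG condition for any weight in place of $u$. Multiplying the weight by a nonincreasing function therefore lowers the law, which proves the first assertion.

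For the second, condition on the top $K$ points $y_1,\dots,y_K<w$. The weight of the other points, divided by the weight of $\mathbb P^{k,y,w}$, is
$$
(y-t)^{-k\beta}\prod_{j=1}^K(y_j-t)_+^\beta .
$$
This is nonincreasing in $t$, because $k\le K$ and $y_j<y$. $\square$

Choose the branch of $D$ that is analytic off $[E_-,E_+]$ and positive on $(E_+,\infty)$. Put
$$
b(z)=s_1-s_2+(1+\sigma_n-2\kappa)z,\qquad g=\frac{b-D}{2a}.
$$
Direct calculation gives
$$
D^2=b^2-4(1+\sigma_n-\kappa)a,\qquad \frac{nb}a=\frac{(p_2-n)s_2}{1-s_2z}-\frac{(p_1-n)s_1}{1+s_1z},\qquad \frac2\beta\frac{(au)'}u=a'-nb. \tag{5.2}
$$
The function $g$ is the Cauchy transform of the rescaled Wachter law:
$$
g(z)=\int_{E_-}^{E_+}\frac1{z-t}\,\frac{(1+\sigma_n)\sqrt{(t-E_-)(E_+-t)}}{2\pi a(t)}\,\mathrm dt. \tag{5.3}
$$
For a configuration of $m$ points, define
$$
G(z)=\sum_i\frac1{z-X_i},\qquad W=G-ng,\qquad H(z)=\sum_i\frac{a(X_i)}{(z-X_i)^2}.
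$$

**Lemma 2.** *Let $f$ be the density (1.1), and let $\xi(t)=a(t)/(z-t)$. Then, with $e_m=(m-n)(1+\sigma_n)n+\kappa(m-n)^2$,*
$$
\frac2{\beta f}\sum_i\partial_i\big(\xi(t_i)f\big)=aW^2-nDW+e_m+\Big(\frac2\beta-1\Big)H, \tag{5.4}
$$
$$
H=\frac n2(D'-1-\sigma_n)-(aW)'-\kappa(m-n). \tag{5.5}
$$

*Proof.* The expansion $a(t)=a(z)-a'(z)(z-t)-\kappa(z-t)^2$ gives
$$
H=-(aG)'-\kappa m,\qquad\frac{\xi(t_i)-\xi(t_j)}{t_i-t_j}=\frac{a(z)}{(z-t_i)(z-t_j)}+\kappa .
$$
The first identity and $2ag=b-D$ give (5.5).

By (5.2), the one-particle terms on the left of (5.4) sum to
$$
(a'-nb)G+(2\kappa+nb')m+\tfrac2\beta H .
$$
The interaction terms sum to $a(G^2+G')+\kappa m(m-1)$. The total is
$$
aG^2-nbG+nb'm+\kappa m^2+(\tfrac2\beta-1)H .
$$
Now use $nb'm+\kappa m^2=n^2(1+\sigma_n-\kappa)+e_m$ and $ag^2-bg+1+\sigma_n-\kappa=0$. $\square$

Part (a) of the next lemma adapts the loop equation argument of Bourgade, Mody and Pain [5]. Part (b) uses the method of Haagerup and Thorbjørnsen [11] for excluding outliers. In Lemmas 3 and 4, $Y\ge1$ is any fixed number, and the constants may depend on $Y$ and $K$.

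**Lemma 3.** *Suppose $\liminf\beta>0$.*

*(a) Let $\Re z\ge E_+$, $\eta=|\Im z|>0$, $d=|z-E_+|\le Y$ and $\tau=d/\eta$. Then $\|W(z)\|_{L^2(\mathbb P_m)}\le C\tau^5/d$.*

*(b) For $0<\varepsilon\le Y$, we have $\mathbb P_m(X_{\max}\ge E_++\varepsilon)\le C/(n\varepsilon^{3/2})$.*

*Proof.* (a) We may assume $\Im z>0$. Put
$$
A=W-\frac{nD}a=G+ng-\frac{nb}a,\qquad \mathcal Q=aWA=aW^2-nDW .
$$
By (5.2), $\Im(b/a)\ge0$, while $G$ and $g$ have negative imaginary parts. By (5.3), $|\Im g|\ge c\eta d^{-1/2}$. Hence
$$
|A|\ge\eta\sum_i|z-X_i|^{-2}+cn\eta d^{-1/2}.
$$
Since $0\le a(X_i)\le C(1+|z-X_i|^2)$ and $|D|\le C\sqrt d$, it follows that
$$
|e_m|+\sum_i\frac{a(X_i)}{|z-X_i|^2}\le\frac{C|A|}\eta,\qquad n|D|\le C\tau|A| . \tag{5.6}
$$

Multiply (5.4) by $f\overline{\mathcal Q}$ and integrate by parts. There are no boundary terms, and $\partial_i\mathcal Q=(2aA+nD)(z-t_i)^{-2}$. So (5.6) gives
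$$
\mathbb E|\mathcal Q|^2\le\frac C\eta\,\mathbb E|\mathcal QA|+\frac{C\tau}{\eta^2}\,\mathbb E|A|^2 .
$$
By Cauchy–Schwarz, $\mathbb E|\mathcal Q|^2\le C\tau\eta^{-2}\,\mathbb E|A|^2$.

Next we check that $|a(z)|\ge c/\tau$. We have $|1+s_1z|\ge c$ and $1-s_2E_+\ge c$. If $s_2d\le(1-s_2E_+)/2$, then $|1-s_2z|\ge c$. Otherwise $|1-s_2z|\ge s_2\eta\ge c/\tau$.

Put $\Delta=n|D/a|$. Then (5.6) gives $|A|\le|W|+\Delta\le C\tau^2|A|$, and therefore
$$
\mathbb E\big[|W|^2(|W|+\Delta)^2\big]\le C\tau^7\eta^{-2}\,\mathbb E(|W|+\Delta)^2 .
$$
Both factors on the left increase with $|W|$, so they are nonnegatively correlated. Thus $\mathbb E|W|^2\le C\tau^7\eta^{-2}=C\tau^9d^{-2}$.

(b) Consider the rectangle $\varepsilon/2\le\Re z-E_+\le4\varepsilon$, $|\Im z|\le\varepsilon/2$. At its nonreal points, part (a), with a larger $Y$, and Cauchy's estimate give $\|W'\|_2\le C\tau^6\varepsilon^{-2}$. Taking expectations in (5.4) and using (5.5), we get
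$$
\mathbb EG=ng+\frac{(m-n)(1+\sigma_n)+(\frac1\beta-\frac12)(D'-1-\sigma_n)}{D}+O\Big(\frac{\tau^{10}}{n\varepsilon^{5/2}}\Big). \tag{5.7}
$$
The explicit terms are analytic on the whole rectangle.

Take a smooth function $\phi$ supported in the rectangle, nonnegative on $\mathbb R$, at least one on $[E_++\varepsilon,E_++2\varepsilon]$, and satisfying $|\bar\partial\phi|\le C\varepsilon^{-1}(|\Im z|/\varepsilon)^{10}$. A rescaled almost analytic extension of a fixed bump function has these properties. The Cauchy–Pompeiu formula gives
$$
\mathbb E\sum_i\phi(X_i)=-\frac1\pi\int\bar\partial\phi(z)\,\mathbb EG(z)\,\mathrm d^2z=O\Big(\frac1{n\varepsilon^{3/2}}\Big),
$$
because the analytic terms in (5.7) integrate to zero.

Sum this bound over $\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $Y$. Beyond $E_++Y$, use (5.1). $\square$

**Lemma 4.** *Suppose $\liminf\beta>0$. There is a constant $C_0$ with the following property. Let $0<\varepsilon\le Y$ with $\omega=n\varepsilon^{3/2}\ge C_0$. Let $w=E_++\varepsilon/2$ and $E_++\varepsilon\le y\le E_++2\varepsilon$. Then:*

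*(a) $1-C/\omega\le M_k(y,w)/M_k(y)\le1$;*

*(b) $\|W(y)\|_2\le C/\varepsilon$ and $\|W'(y)\|_2\le C/\varepsilon^2$ under $\mathbb P^{k,y,w}$;*

*(c) the tilted mean satisfies*
$$
\mathbb E^{k,y,w}G(y)=ng(y)-\frac{1+\sigma_n}{D(y)}+\Big(k+\frac12-\frac1\beta\Big)V'(y)+O\Big(\frac1{\varepsilon\omega}\Big).
$$

*Proof.* By Lemma 3(b), we can choose $C_0$ so that
$$
\mathbb P_m(X_{\max}<E_++\varepsilon/4)\ge1/2 \tag{5.8}
$$
for every $m$ under consideration.

(a) The ratio equals $\mathbb P^{k,y}(X_{\max}<w)$. Apply Lemmas 1 and 3(b).

(b) First work under $\mathbb P_m(\,\cdot\mid X_{\max}<w)$. On the disc $|z-y|\le\varepsilon/4$, the function $W$ is analytic with values in $L^2$, so $\log\|W\|_2$ is subharmonic. By Lemma 3(a) and (5.8),
$$
\|W(z)\|_2\le C\varepsilon^{-1}(\varepsilon/|\Im z|)^5
$$
on this disc. The mean of $\log|\Im z|$ over any circle of radius $\varepsilon/8$ is at least $\log(\varepsilon/16)$. The sub-mean inequality therefore gives $\|W(z)\|_2\le C/\varepsilon$ for $|z-y|\le\varepsilon/8$. Cauchy's estimate then gives $\|W'(y)\|_2\le C/\varepsilon^2$.

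We now transfer these bounds to $\mathbb P^{k,y,w}$. Both $G(y)$ and $-G'(y)$ are increasing functions of the configuration. The upper comparison in Lemma 1, with $m=n-1$, bounds the positive parts of $W(y)$ and $-W'(y)$. The lower comparison, with $m=n-1+K$, bounds their negative parts, because deleting the top $K$ points changes the two sums by at most $2K/\varepsilon$ and $4K/\varepsilon^2$.

(c) Use (5.4) with $z=y$ for the tilted density. The tilt adds $-2kH$ to the right side, and the wall produces a boundary term:
$$
\mathbb E^{k,y,w}\Big[aW^2-nDW+e_{n-1}+\Big(\frac2\beta-1-2k\Big)H\Big]=\frac2\beta\,\frac{a(w)}{y-w}\,\partial_w\log M_k(y,w). \tag{5.9}
$$
By Prékopa's theorem, $\log M_k(y,w)$ is concave in $w$. So Lemma 1 and (5.8) give
$$
0\le\partial_w\log M_k(y,w)\le\frac4\varepsilon\log\frac{M_k(y,w)}{M_k(y,w-\varepsilon/4)}\le\frac{4\log2}\varepsilon .
$$
Thus the right side of (5.9) is $O(\varepsilon^{-2})$. By (b), so are the expectations of $aW^2$ and $(aW)'$. Substitute (5.5), divide by $nD\asymp n\sqrt\varepsilon$, and use (3.1). $\square$

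The next lemma needs no lower bound on $\beta$.

**Lemma 5.** *Fix $x'>\widetilde u_2$. Uniformly for $y>x'$ and $0<k\le K$,*
$$
|\log M_k(y)-k\log M_1(y)|\le\frac{C\beta}{(y-x')^2}+o(1).
$$

*Proof.* Put $\Lambda(k)=\log M_k(y)$. Then $\Lambda''(k)=\beta^2\operatorname{Var}^{k,y}\sum_i\log(y-X_i)$. We apply the Brascamp–Lieb inequality and discard the nonnegative Hessian of the interaction:
$$
\Lambda''(k)\le\beta^2\,\mathbb E^{k,y}\sum_i\frac{(y-X_i)^{-2}}{-(\log u)''(X_i)+k\beta(y-X_i)^{-2}} .
$$
For $t\le x'$ we have
$$
-(\log u)''(t)\ge\frac{(r_1-1)s_1^2}{(1+s_1x')^2}\ge c\beta n .
$$
Each point above $x'$ contributes at most $1/(k\beta)$ to the sum. By Lemma 1 and (5.1), the expected number of such points is at most $ne^{-c\beta n}$. Hence
$$
0\le k\Lambda''(k)\le\delta:=\frac{C\beta}{(y-x')^2}+\beta ne^{-c\beta n}.
$$

Integrating from $0$ gives $0\le k\Lambda'(k)-\Lambda(k)+\Lambda(0)\le k\delta$. So the derivative of $(\Lambda(k)-\Lambda(0))/k$ lies in $[0,\delta/k]$, and
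$$
|\Lambda(k)-k\Lambda(1)|\le|1-k|\,|\Lambda(0)|+\delta k|\log k| .
$$
Finally, $\Lambda(0)=\log\mathbb P_{n-1}(X_{\max}<y)=o(1)$ by (5.1), and $\beta n\to\infty$. $\square$

**Lemma 6.** *Under **B**, uniformly for $y\ge x_n$ and $0<k\le K$,*
$$
\Psi(y):=\log M_k(y)-k\log M_1(y)-k(k-1)\beta V(y)=o(1+\beta).
$$

*Proof.* Passing to subsequences, we may assume either that $\beta\to0$ and (B1) holds, or that (B2) holds. In the first case, apply Lemma 5 with $\widetilde u_2<x'<\liminf x_n$, and note that $V$ is bounded on $[x_n,\infty)$.

Now assume (B2). We have $\partial_y\log M_k(y,w)=k\beta\,\mathbb E^{k,y,w}G(y)$. On the interval of Lemma 4, part (c) therefore gives
$$
\partial_y\big[\log M_k(y,w)-k\log M_1(y,w)\big]=k(k-1)\beta V'(y)+O\Big(\frac\beta{\varepsilon\omega}\Big).
$$
Together with part (a), this shows that $\Psi$ oscillates by at most $C\beta/(n\varepsilon^{3/2})$ on $[E_++\varepsilon,E_++2\varepsilon]$. Summing over $\varepsilon=2^j\varepsilon_n$, its oscillation on $[x_n,E_++Y]$ is at most $C_Y\beta/\omega_n$.

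For $Y$ large and $y\ge E_++Y$, use Lemma 5 with $x'=\widetilde u_2+1$, together with $V(y)=O(Y^{-2})$. This gives $|\Psi(y)|\le C\beta Y^{-2}+o(1)$, with $C$ independent of $Y$. Let $n\to\infty$ and then $Y\to\infty$. $\square$

**Lemma 7.** *Under **B**, the following hold.*

*(a) $\mathbb P_{n-1}(X_{\max}>x_n)\to0$.*

*(b) $\pi(x_n+t/\rho_n)/\rho_n\to e^{-t}$ for each $t\ge0$. For each $\delta>0$ and all large $n$, the left side is at most $Ce^{-(1-\delta)t}$ for all $t\ge0$.*

*(c) $|\log P_n|\asymp\beta\omega_n$.*

*Proof.* Part (a) follows from (5.1) under (B1), and from Lemma 3(b) under (B2).

By Prékopa's theorem, the density and the survival function of $X_{(n)}$ are log-concave. So the bound in (b) follows from the pointwise limit, by extending chords of the logarithm. Also the hazard rate
$$
\mathfrak h(y)=-\partial_y\log\mathbb P(X_{(n)}>y)
$$
is nondecreasing.

Under (B1), concavity and (1.2) give $\mathfrak h(y)/(\beta n)\to J'(y)$ locally uniformly. Then (b) follows from $\pi(y)=\mathfrak h(y)\exp(-\int_x^y\mathfrak h)$, and (c) follows from (1.2).

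Now assume (B2), and let $w=E_++\varepsilon_n/2$. For fixed $t$ we have $t/\rho_n=o(\varepsilon_n)$. By (5.2) and Lemma 4(c), uniformly for $x\le y\le x+t/\rho_n$,
$$
\partial_y\log\big(u(y)M_1(y,w)\big)=-\beta n\frac{D(y)}{2a(y)}+O(\beta/\varepsilon_n)=-\rho_n(1+o(1)).
$$
Lemma 4(a) then gives $\pi(x+t/\rho_n)/\pi(x)\to e^{-t}$. Log-concavity gives an integrable bound, and integrating in $t$ shows that $\mathfrak h(x)=\pi(x)\sim\rho_n$. This proves (b).

The threshold $w$ also satisfies **B** with (B2), so $\mathfrak h(w)\asymp\rho_n$. Since $\mathfrak h$ is nondecreasing,
$$
\tfrac12\varepsilon_n\mathfrak h(w)\le|\log P_n|\le2\varepsilon_n\mathfrak h(x)-\log\mathbb P(X_{(n)}>E_+-\varepsilon_n).
$$
By (1.5), part (c) follows once we show that the last probability tends to one. Put
$$
\Sigma(\eta)=\sum_i\frac1{(E_+-X_i)^2+\eta^2}=\frac{|\Im G(E_++i\eta)|}\eta .
$$
By Lemma 3(a) and (5.3), $\Sigma(\eta)$ equals a deterministic quantity of order $n\eta^{-1/2}$, up to an error $O(\eta^{-2})$ in $L^2$. Since $\omega_n\to\infty$, for a small fixed $\delta>0$ we have $\Sigma(\delta\varepsilon_n)>2\Sigma(\varepsilon_n)$ with probability tending to one. This inequality is impossible if every point is at most $E_+-\varepsilon_n$. $\square$
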